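# THE DIRICHLET RATE IS CRITICAL FOR GENERALIZED PÓLYA URN SCHEMES IN FINITE SEMIPARAMETRIC MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Pólya urn scheme draws a new value at step $i$ with probability $\alpha_i$ and otherwise repeats an earlier value. As a prior on the latent variables of a finite semiparametric mixture, it is known to give a consistent posterior for the structural parameter $\theta$ when $\sum_{i\le n}\alpha_i=O(\log n)$. This paper determines the accuracy of that posterior. We assume that $\alpha_i$ decreases to zero, that the parameter sets are compact and that the kernel is smooth and strongly identifiable.

The joint posterior for $\theta$ and the mixing distribution contracts at rate $n^{-1/2}$ if and only if $\alpha_i=O(1/i)$, the rate of the Dirichlet process. Within this range, $\theta$ obeys the Bernstein–von Mises theorem of the model with a known number of components if and only if $\alpha_i=o(1/i)$ or an explicit bias function vanishes. Beyond this range, for regular sequences $\alpha_i$, the posterior concentrates at a deterministic perturbation of the truth, given by a concave variational problem. For $\alpha_i\sim ci^{\sigma-1}$ the perturbation has exact order $n^{-(1-\sigma)/(2-\sigma)}$. In Rasch and Neyman–Scott examples $\theta$ inherits this error, and the coverage of its credible intervals tends to zero.

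*Key words and phrases.* Bernstein–von Mises theorem, Dirichlet process prior, Pólya urn scheme, posterior bias, semiparametric mixture.

## 1. Introduction

Consider densities $f(x|\theta,y)$, with distributions $\mathbb P_{\theta,y}$, indexed by $\theta\in\Theta\subset\mathbb R^{d_1}$ and $y\in\mathscr Y\subset\mathbb R^{d_2}$. Put $f_{\theta,G}=\int f(\cdot|\theta,y)\,dG(y)$. The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. from the distribution $\mathbb P_0$ with density
$$f_0=f_{\theta_0,G_0},\qquad G_0=\sum_{j=1}^kp_{0,j}\delta_{y_{0,j}},$$
where $p_{0,j}>0$, the $y_{0,j}$ are distinct and $k$ is unknown. In the Bayesian model the $X_i$ are independent with laws $\mathbb P_{\theta,Y_i}$, given $\theta$ and $Y^n$. The parameter $\theta$ has prior $\pi_\theta$. Independently, $Y^n$ follows an urn scheme that introduces a new value at step $i$ with probability $\alpha_i$. The choice $\alpha_i=A/(A+i-1)$ gives the Dirichlet process [Blackwell and MacQueen (1973)].

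Ishwaran (1998) introduced this model and proved exponential posterior consistency for $\theta$ when the expected number of distinct values is $O(\log n)$. He suggested that what matters is the supply of distinct values rather than exchangeability. Consistency, however, does not tell us whether the posterior is accurate, or which supply is the right one.

We answer both questions for decreasing $\alpha_i\to0$, under the compactness, smoothness and identifiability conditions of Section 3. There are three regimes.

1. If $i\alpha_i\to0$, the posterior for $\theta$ is asymptotically normal, with the efficient centering and variance of the parametric model in which $k$ is known.
2. If $i\alpha_i$ is bounded but does not tend to zero, the rate is still $n^{-1/2}$. The normal law is now convolved with a shift, which is not negligible unless a certain function $\beta(y)$ vanishes identically.
3. If $i\alpha_i$ is unbounded, the joint posterior misses the rate $n^{-1/2}$. For regular sequences we find its exact rate and its location to first order.

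When $i\alpha_i$ is monotone, Ishwaran's logarithmic condition is therefore exactly the condition for joint root-$n$ contraction. The reason is a competition between prior and likelihood. Values that enter the urn late form many small spurious components, and the prior charges a price for suppressing them. Above the Dirichlet rate this price leaves a spurious mass much larger than $n^{-1/2}$, and $\theta$ moves to compensate.

Earlier rate results concern exchangeable priors. The closest is Ascolani (2026), who obtains the rate $n^{-1/2+\delta}$, for every $\delta>0$, for the mixing measure of a Dirichlet location mixture at a finite truth. Franssen, Nguyen and van der Vaart (2024) prove Bernstein–von Mises theorems for $\theta$ in frailty and errors-in-variables models, with Dirichlet or finite mixture priors. Rousseau and Mengersen (2011) found a different transition, in the Dirichlet parameters of an overfitted finite mixture, and Guha, Ho and Nguyen (2021) treat priors on $k$. These arguments use a mixing distribution from which the data are conditionally i.i.d., which a general urn does not have.

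Section 2 provides a substitute for that distribution. Section 3 contains the main results, Theorems 6 and 7, and Section 4 gives examples. The remaining proofs occupy Sections 5–8. We use linear functional notation for integrals and identify sets with their indicators. The norm and inner product of $L^2(\mathbb P_0)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Generalized Pólya urn scheme

Let $Y_1^*,Y_2^*,\dots$ be i.i.d. from $H$, and set $Y_1=Y_1^*$. For $i\ge2$, let $Y_i=Y_i^*$ with probability $\alpha_i$, and otherwise choose $Y_i$ uniformly from $Y_1,\dots,Y_{i-1}$. Throughout,
$$1>\alpha_2\ge\alpha_3\ge\cdots>0,\qquad\alpha_i\to0.$$

The scheme has a second construction. Let $\xi_1=1$. For $j\ge2$ take independent variables $\xi_j\sim\text{Bernoulli}(\alpha_j)$ and $L_j$ exponential with rate $j-1$, so that $B_j=1-e^{-L_j}\sim\text{Beta}(1,j-1)$. Call $j$ a *birth* if $\xi_j=1$, and define
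$$Q_1=\delta_{Y_1^*},\qquad Q_j=Q_{j-1}+\xi_jB_j(\delta_{Y_j^*}-Q_{j-1}).$$
Given all of these variables, set $Y_j=Y_j^*$ at births and draw $Y_j$ independently from $Q_{j-1}$ at other times. The next lemma is a case of the representation in Bloem-Reddy and Orbanz (2017), which extends Griffiths and Spanò (2007).

**Lemma 1.** *The sequence $Y^n$ follows the urn scheme. Given $Y^t$ and $\xi^t$, the measure $Q_t$ is a Dirichlet process with parameter $\sum_{i\le t}\delta_{Y_i}$.*

*Proof.* Use induction on $t$. If $\xi_t=0$, a draw from $Q_{t-1}$ is marginally uniform on $Y_1,\dots,Y_{t-1}$, and conjugacy adds $\delta_{Y_t}$ to the parameter. If $\xi_t=1$, mixing in $\delta_{Y_t}$ with a $\text{Beta}(1,t-1)$ weight has the same effect. □

Thus $Q_n$ is a Bayesian bootstrap of $Y^n$, and it will serve as the mixing distribution. With $R_t=\sum_{t<j\le n}\xi_jL_j$,
$$Q_n=e^{-R_t}Q_t+\sum_{t<j\le n}\xi_jB_je^{-R_j}\delta_{Y_j^*}.\tag{1}$$

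Write $\alpha_x=\alpha_{\lceil x\rceil}$ and
$$D_x=1+\sum_{2\le j\le x}\alpha_j,\qquad T_x=\sum_{x<j\le n}\frac{\alpha_j}{j-1},\qquad\psi_n(u)=\sum_{j=2}^n\frac{\alpha_ju}{j-1+u}.$$
Let $\varepsilon_n$ be the unique positive solution of
$$\varepsilon_n=\psi_n'(n\varepsilon_n).\tag{2}$$
We treat two cases. In each, $m=n\varepsilon$ and $a=n\varepsilon^2$.

**Case A.** $\alpha_i=O(1/i)$, and $\varepsilon=n^{-1/2}$.

**Case B.** $\varepsilon=\varepsilon_n$, and $n$ runs through a sequence along which $m\alpha_m\to\infty$ and $\max_{2\le j\le m}j\alpha_j=O(m\alpha_m)$.

**Lemma 2.** *Case B holds along the full sequence if $i\alpha_i\uparrow\infty$, or if $\alpha_i\sim ci^{\sigma-1}$ with $0<\sigma<1$. It holds along some subsequence whenever $i\alpha_i$ is unbounded.*

*In both cases $\varepsilon\to0$, $\alpha_j\le Ca/j$ for $j\le m$, and for each fixed $0<\kappa\le1$,*
$$T_{\kappa m}=O(\varepsilon),\qquad T_{\kappa n}=o(\varepsilon),\qquad D_n=o(m),\qquad\sum_{\kappa m<j\le n}\alpha_j^2=o(a).$$
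*In Case B, moreover, $a\to\infty$, $\sum_{j\le n}\alpha_j^2=o(a)$, $T_a\to0$ and $u\psi_n'(u)\le C(a+u\varepsilon)$ for $u\ge0$.*

*Proof.* Since $\alpha_2/(1+u)^2\le\psi_n'(u)\le D_n/(4u)$, we have $\varepsilon_n\to0$ and $m_n=n\varepsilon_n\to\infty$. This gives the first sentence. Next, $m_n\le m_{n+1}\le(n+1)\psi'_{n+1}(m_n)\le2m_n+2$. If $i$ is a large record time of $i\alpha_i$, choose $n$ with $i/3\le m_n\le i$. Then $\max_{j\le m}j\alpha_j\le i\alpha_i\le3m\alpha_m$, which gives the second sentence.

The estimates in Case A are immediate. In Case B, the terms $m/2\le j\le m$ and $j>m$ of (2) show that $\alpha_m\le C\varepsilon$ and $T_m\le C\varepsilon$. Hence $a\to\infty$, $\alpha_j\le Ca/j$ for $j\le m$, and $T_{\kappa m}=O(\varepsilon)$. Also $\alpha_{\kappa n}\log(\kappa n/m)\le CT_m$, so $\alpha_{\kappa n}$ and $T_{\kappa n}$ are $o(\varepsilon)$.

Splitting $\sum\alpha_j^2$ at $Ka$, $m$ and $\kappa n$ bounds it by $o(a)+Ca/K+C\kappa a$. It is therefore $o(a)$, and $D_n=o(m)$ by Cauchy–Schwarz. Splitting at $Ka$ and $m$ gives $T_a\le o(1)+C/K$. Finally, for $u\le m$,
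$$u\psi_n'(u)\le Ca\sum_{j\ge2}\frac{u}{(j-1+u)^2}+uT_m\le Ca,$$
while $\psi_n'(u)\le\varepsilon$ for $u\ge m$. □

## 3. Posterior rate and bias for $\theta$

Let $\gamma=(\theta,y_1,\dots,y_k,p_1,\dots,p_{k-1})\in\mathbb R^q$ parametrize the $k$-component model. Write $f_\gamma$ for its density, $\ell$ for its score at the true value $\gamma_0$, $\ell_\theta$ for the $\theta$ part of $\ell$, and $I=\mathbb P_0\ell\ell'$. Put
$$\rho(x|\theta,y)=\frac{f(x|\theta,y)}{f_0(x)},\qquad g_y=\rho(\cdot|\theta_0,y)-1,\qquad d(y)=\min_j|y-y_{0,j}|.$$
Let $\tilde g_y$ be the residual of $g_y$ after projection on the span of $\ell$.

**Condition C1.**

(i) $\Theta$ and $\mathscr Y$ are compact and convex, with $\theta_0$ and the $y_{0,j}$ in their interiors.

(ii) $f_0>0$, and $(\theta,y)\mapsto f(\cdot|\theta,y)$ is continuous in $L^1$.

(iii) For some closed ball $U$ around $\theta_0$, each $\rho(x|\cdot,\cdot)$ is positive and twice continuously differentiable on $U\times\mathscr Y$. On this set $\rho$, its first two derivatives and the first derivatives of $\log\rho$ are bounded by $M(x)\ge1$, where $\mathbb P_0M^4<\infty$.

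**Condition C2.** $\pi_\theta$ and $H$ have continuous positive densities on $\Theta$ and $\mathscr Y$.

**Condition C3.**

(i) $f_{\theta,G}=f_0$ only for $(\theta,G)=(\theta_0,G_0)$.

(ii) $I$ is nonsingular.

(iii) Some $w_*\in L^2(\mathbb P_0)$ satisfies $\langle w_*,\tilde g_y\rangle\ge d(y)^2$ for all $y$.

Condition C3 is a form of strong identifiability [compare Chen (1995)]. Conditions C1–C3 are assumed from now on. The next condition says that $\theta$ has positive information when $G$ is unrestricted. It is used only where stated.

**Condition C4.** There is a vector $\chi$ of functions in $L^2(\mathbb P_0)$ such that $\mathbb P_{\theta_0,y}\chi=0$ for all $y$ and $\mathbb P_0\chi\ell_\theta'$ is the identity.

Let $\chi_0$ be the $\theta$ part of $I^{-1}\ell$. This is the efficient influence function when $k$ is known. Define
$$\Sigma=\mathbb P_0\chi_0\chi_0',\qquad\hat\theta_n=\theta_0+\frac1n\sum_{i=1}^n\chi_0(X_i),\qquad\beta(y)=\mathbb P_{\theta_0,y}\chi_0.$$
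We call $\beta$ the *bias function*.

Distance from the truth is measured as in Gassiat and van Handel (2014). Let $V_1,\dots,V_k$ be the Voronoi cells of the $y_{0,j}$. Let $u(\theta,G)\in\mathbb R^q$ have coordinates $\theta-\theta_0$, $p_{0,j}^{-1}\int_{V_j}(y-y_{0,j})\,dG$ for $j\le k$, and $G(V_j)-p_{0,j}$ for $j<k$. Set
$$\Delta(\theta,G)=|u(\theta,G)|+G(d^2),\qquad v(\theta,G)=(\theta-\theta_0)'\ell_\theta+\int g_y\,dG(y).$$
The function $v$ linearizes $f_{\theta,G}/f_0-1$, and $\|v\|\asymp\Delta$ by Lemma 9 of Section 5. Without arguments, $\Delta$ and $v$ are evaluated at $(\theta,Q_n)$.

In Case B the posterior is located by the following problem. Put $\phi_w(y)=\langle w,\tilde g_y\rangle$, and let $w_n$ maximize
$$J_n(w)=H\psi_n(n\phi_w)-\frac n2\|w\|^2\quad\text{over }\{w\in L^2(\mathbb P_0):\phi_w\ge0\}.\tag{3}$$
The functional is continuous and strongly concave, so $w_n$ exists and is unique. It lies in the closed span of the $\tilde g_y$, and hence is orthogonal to $\ell$. Write $\phi_n=\phi_{w_n}$ and $\Psi=H\psi_n(n\phi_n)$. Lemma 10 of Section 5 shows that $\|w_n\|\asymp\varepsilon_n$ and $\phi_n\le C\varepsilon_nd^2$.

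Three lemmas drive the analysis. Let $\Pi$ be the prior law of $\omega=(\theta,(\xi_j,L_j,Y_j^*)_{j\le n})$. Let $\mathbb P_\omega$ be the law of $X^n$ given $\omega$, which is a product measure. Put
$$N_n(B)=\int_B\frac{d\mathbb P_\omega}{d\mathbb P_0^n}(X^n)\,d\Pi(\omega),$$
and write $N_n$ for the total mass, so that $\Pi(B|X^n)=N_n(B)/N_n$. For any event $A$ determined by the data,
$$\mathbb P_0^n[A\,N_n(B)]=\int_B\mathbb P_\omega(A)\,d\Pi(\omega).\tag{4}$$
The natural size of $N_n$ is
$$\mathcal Z=\varepsilon^qe^{-D_m}\ \text{ in Case A},\qquad\mathcal Z=\varepsilon^qe^{-J_n(w_n)}\ \text{ in Case B}.$$
In both cases $\mathcal Z\ge\varepsilon^qe^{-D_n}$.

**Lemma 3.** *There are $\delta_0,\eta_0>0$ such that, for each $0<\eta\le\eta_0$, the following holds with a constant $C=C(\eta)$. Suppose that $2\le t_0\le n$, $T_{t_0}\le\eta/8$ and $D_t\le\eta t/8$ for all $t\ge t_0$. Then for $\delta\le\delta_0$ and every bounded measurable $\phi\ge0$,*
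$$\Pi\big[e^{-Q_n\phi}\{\Delta\le\delta\}\big]\le Ct_0^Ce^{D_{t_0}}\,\delta^q\exp\{-H\psi_n(e^{-\eta}\phi)\}.$$

**Lemma 4.** *There are $c>0$ and sets $\mathscr G_n$, with $\Pi(\mathscr G_n^c)=o(e^{-Ca}\mathcal Z)$ for every $C$, that have the following properties.*

(i) *For each $\eta>0$ there are $K$ and events $A_n$ with $\mathbb P_0^n(A_n)\ge1-\eta$ such that eventually $\mathbb P_\omega(A_n)\le e^{-cn\Delta^2}$ on $\mathscr G_n\cap\{\Delta\ge K\varepsilon\}$.*

(ii) *In Case B, for each $K$ and $\eta>0$ there are events $A_n'$ with $\mathbb P_0^n(A_n')\to1$ such that eventually $\mathbb P_\omega(A_n')\le e^{-n\|v\|^2/2+\eta a}$ on $\mathscr G_n\cap\{\Delta\le K\varepsilon\}$.*

**Lemma 5.** *In Case A, $\mathcal Z/N_n=O_P(1)$. In Case B, $\log N_n\ge\log\mathcal Z-o_P(a)$.*

We say that a quantity is $o(r_n)$ *a posteriori* if, for every $\zeta>0$, the posterior probability that its norm exceeds $\zeta r_n$ tends to zero in $\mathbb P_0^n$-probability. It is $O(r_n)$ a posteriori if the same is true of $K_nr_n$ for every $K_n\to\infty$.

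**Theorem 6.** *Assume Conditions C1–C3 and Case B. Then $\sqrt n\,\varepsilon_n\to\infty$ and, a posteriori,*
$$\|f_{\theta,Q_n}/f_0-1-w_n\|=o(\varepsilon_n),\qquad\theta-\theta_0=-Q_n\beta+o(\varepsilon_n).$$
*There are constants $c,C>0$ for which*
$$\Pi\big(c\varepsilon_n\le Q_n(d^2)\le\Delta\le C\varepsilon_n\,\big|\,X^n\big)\to1\quad\text{in probability}.$$
*If Condition C4 also holds, then a posteriori*
$$\theta-\theta_0=b_n+o(\varepsilon_n),\qquad b_n=\mathbb P_0(\chi w_n).$$

**Theorem 7.** *Assume Conditions C1–C3 and $\alpha_i=O(1/i)$.*

(i) *$\Delta=O(n^{-1/2})$ a posteriori.*

(ii) *In probability,*
$$\big\|\mathcal L(\sqrt n(\theta-\hat\theta_n)|X^n)-N(0,\Sigma)*\mathcal L(-\sqrt n\,Q_n\beta|X^n)\big\|_{TV}\to0.$$

(iii) *The Bernstein–von Mises property*
$$\big\|\mathcal L(\sqrt n(\theta-\hat\theta_n)|X^n)-N(0,\Sigma)\big\|_{TV}\to0\quad\text{in probability}\tag{5}$$
*holds if and only if $i\alpha_i\to0$ or $\beta\equiv0$.*

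*Proof of Theorem 6 and Theorem 7(i).* In Case A, apply Lemma 3 with $\eta=\eta_0$, a fixed $t_0$ and $\phi=md^2$. Since $H(d\le r)\le Cr$, splitting at $r=(j/m)^{1/3}$ gives
$$H\Big(\frac j{j+e^{-\eta}md^2}\Big)\le C(j/m)^{1/3}.\tag{6}$$
Therefore $H\psi_n(e^{-\eta}\phi)\ge D_m-C$.

In Case B, take $t_0=\lceil a\rceil$ and $\phi=n\phi_n$. By Lemma 2, $t_0^Ce^{D_{t_0}}=e^{o(a)}$ and $H\psi_n(e^{-\eta}\phi)\ge\Psi-C\eta a$, where the last $C$ does not depend on $\eta$. So for every $\eta>0$, eventually,
$$\Pi\big[e^{-nQ_n\phi_n}\{\Delta\le j\varepsilon\}\big]\le(j\varepsilon)^qe^{-\Psi+\eta a},\qquad1\le j\le\delta_0/\varepsilon.\tag{7}$$

In either case $Q_n\phi\le Cja$ on $\{\Delta\le j\varepsilon\}$, and hence
$$\Pi(\Delta\le j\varepsilon)\le e^{Cja}\mathcal Z,\qquad1\le j\le\delta_0/\varepsilon.\tag{8}$$
Sum over shells, as in Ghosal, Ghosh and van der Vaart (2000). By (4) and Lemma 4(i), for each large integer $K$, eventually,
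$$\mathbb P_0^n[A_nN_n(\Delta>K\varepsilon)]\le\sum_{j\ge K}e^{C(j+1)a-cj^2a}\mathcal Z+e^{-cn\delta_0^2/4}+\Pi(\mathscr G_n^c)\le e^{-Ka}\mathcal Z.\tag{9}$$
With Lemma 5, this proves Theorem 7(i). In Case B it confines the posterior to $\Delta\le K\varepsilon$. (There $\mathbb P_0^n(A_n)\to1$ for a fixed $K$, as the proof of Lemma 4 shows.)

Continue with Case B. Because $\langle v,w_n\rangle=Q_n\phi_n$,
$$-\tfrac12\|v\|^2=-\tfrac12\|v-w_n\|^2-Q_n\phi_n+\tfrac12\|w_n\|^2.$$
Lemma 4(ii) and (7) now give
$$\mathbb P_0^n\big[A_n'\,N_n(\mathscr G_n,\ \Delta\le K\varepsilon,\ \|v-w_n\|>\zeta\varepsilon)\big]\le K^q\mathcal Ze^{-\zeta^2a/2+2\eta a}.$$
Choose $\eta=\zeta^2/8$. By Lemma 5, $\|v-w_n\|=o(\varepsilon)$ a posteriori, and Lemma 9(iii) converts this to the statement about densities.

Projecting $v-w_n$ orthogonally to $\ell$ gives $\int\tilde g_y\,dQ_n-w_n$. Since $\|\tilde g_y\|\le Cd(y)^2$ and $\|w_n\|\asymp\varepsilon$, the lower bound on $Q_n(d^2)$ follows. The statements about $\theta$ follow from the identities
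$$\mathbb P_0(\chi_0v)=\theta-\theta_0+Q_n\beta,\qquad\mathbb P_0(\chi_0w_n)=0,\qquad\mathbb P_0(\chi v)=\theta-\theta_0.\qquad\square$$

Parts (ii) and (iii) of Theorem 7 are proved in Section 8. Call coordinate $l$ *one-signed* if $\beta_l\ge cd^2$ on $\mathscr Y$ or $\beta_l\le-cd^2$ on $\mathscr Y$, for some $c>0$.

**Corollary 8.** *Assume Conditions C1–C3.*

(i) *$\Delta=O(n^{-1/2})$ a posteriori if and only if $\alpha_i=O(1/i)$.*

(ii) *Suppose that coordinate $l$ is one-signed. Then $\theta-\theta_0=O(n^{-1/2})$ a posteriori if and only if $\alpha_i=O(1/i)$, and (5) holds if and only if $\alpha_i=o(1/i)$. In Case B, the interval between any two fixed posterior quantiles of $\theta_l$ has coverage tending to zero.*

(iii) *Suppose that Condition C4 holds and $\alpha_i\sim ci^{\sigma-1}$, $0<\sigma<1$. Put $e_n=n^{-(1-\sigma)/(2-\sigma)}$. Then, a posteriori,*
$$(\theta-\theta_0)/e_n=b(H)+o(1),\qquad b(H)=\mathbb P_0(\chi w_H),$$
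*where $w_H$ maximizes*
$$\frac{c\pi}{\sin\pi\sigma}H(\phi_w^\sigma)-\frac12\|w\|^2\quad\text{subject to }\phi_w\ge0.$$
*If $\beta\equiv0$, then $b(H)=0$ for all $H$. Otherwise $b(H)\ne0$ on a nonempty set of $H$ satisfying Condition C2 that is relatively open in total variation.*

*Proof.* Parts (i) and (ii) follow from Lemma 2 and the two theorems.

For (iii), $\varepsilon_n\asymp e_n$, and $\psi_n(ne_nu)/(ne_n^2)\to c\pi u^\sigma/\sin\pi\sigma$ locally uniformly in $u$. Strong concavity gives $w_n/e_n\to w_H$, and also the continuity of $H\mapsto w_H$. The maximizer lies in the closed span of the $\tilde g_y$, and $\mathbb P_0(\chi\tilde g_y)=-\beta(y)$. This settles the case $\beta\equiv0$.

Otherwise, let $w^\circ$ be the point of least norm in the closed convex hull of $\{\tilde g_y/d(y)^2\}$. It is nonzero by C3(iii), and $\phi_{w^\circ}\ge\|w^\circ\|^2d^2$. Approximate it by $w=\int\tilde g_y\nu(y)\,dy$, where $\nu\ge0$ is continuous and vanishes near the $y_{0,j}$. We can arrange that $\phi_w\ge cd^2$ and, by adding a small bump to $\nu$, that $\int\beta\nu\ne0$. If $H$ has density proportional to $\nu\phi_w^{1-\sigma}$, the first-order condition shows that $w_H$ is a positive multiple of $w$. Thus $b(H)\ne0$, and continuity completes the proof. □

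**Remark 1.** The variance $\Sigma$ in (5) can be smaller than the semiparametric information bound. All the results are pointwise in $(\theta_0,G_0)$, and no uniform coverage is claimed.

**Remark 2.** If $\beta\equiv0$ in Case B, Theorem 6 gives only $\theta-\theta_0=o(\varepsilon_n)$. We do not determine the exact rate for $\theta$ in that situation.

## 4. Examples

In each example $\mathscr Y$ is a compact interval, C1(i) and C2 are assumed, and $\theta$ is identified by a statistic or a conditional law that does not involve $G$. Condition C3 then follows from C4 and the following property:

*There are smooth functions $z$ and $\lambda$, with $z'>0$ and $\lambda>0$, such that every polynomial $P$ of degree at most $2k$ has some $A_P\in L^2(\mathbb P_0)$ with $\mathbb P_{\theta_0,y}A_P=\lambda(y)P(z(y))$.*

To see this, take $P(z)=\prod_j(z-z(y_{0,j}))^2$. Then $A_P-(\mathbb P_0A_P\ell_\theta')\chi$ is orthogonal to $\ell$, and a multiple of it satisfies C3(iii). The same $A_P$ forces any $G$ with $f_{\theta_0,G}=f_0$ to be supported on the $y_{0,j}$. Hermite interpolation shows that the $f(\cdot|\theta_0,y_{0,j})$ and their $y$-derivatives are linearly independent. This gives C3(i) and, together with $\chi$, C3(ii).

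**Example (Rasch mixture).** There are $L\ge2k$ binary responses, conditionally independent with log odds $\theta_l+y$, where $\theta_L=0$ [Lindsay, Clogg and Grego (1991)]. Condition C1 is immediate. If $S$ is the total score, the normalized conditional score given $S$ satisfies C4. Functions of $S$ provide the $A_P$, with $z=e^y$ and $\lambda=\prod_l(1+e^{\theta_{0,l}+y})^{-1}$.

Suppose that $k=1$. Let $P_l$ be the true success probabilities and let $x=e^{y-y_{0,1}}-1$. Then
$$\chi_{0,l}=\frac{X_l-P_l}{P_l(1-P_l)}-\frac{X_L-P_L}{P_L(1-P_L)},\qquad\beta_l(y)=-\frac{(P_l-P_L)x^2}{(1+P_lx)(1+P_Lx)}.$$
Every coordinate with $\theta_{0,l}\ne0$ is one-signed, so Corollary 8(ii) applies for every $H$. For instance, an urn with $\alpha_i\sim ci^{-1/2}$ moves such a coordinate away from zero by an amount of exact order $n^{-1/3}$. Conditional maximum likelihood has error of order $n^{-1/2}$ on the same data.

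**Example (Neyman–Scott pairs).** Each observation is a pair of independent $N(y,\theta)$ variables [Neyman and Scott (1948)], and $\Theta\subset(0,\infty)$. Condition C1 holds for small $U$. Take $\chi=(X_1-X_2)^2/2-\theta_0$. Polynomials in $X_1+X_2$ provide the $A_P$ for every $k$, with $z=y$ and $\lambda=1$.

For $k=1$ we have $\beta(y)=(y-y_{0,1})^2$. In Case B the posterior therefore underestimates the variance by an amount of exact order $\varepsilon_n$. The Dirichlet process attains the rate $n^{-1/2}$ but violates (5). The urn with $\alpha_i=1/(i\log i)$ satisfies (5).

**Example (Paired exponentials).** Here $f(x|\theta,y)=\theta y^2e^{-y(x_1+\theta x_2)}$ with $\Theta\subset(0,\infty)$. Condition C1 holds if $\min\mathscr Y>\frac34\min_jy_{0,j}$. Polynomials in $S=X_1+\theta_0X_2$ provide the $A_P$, with $z=1/y$ and $\lambda=1$. The identity
$$\partial_\theta\log f-\frac y{2\theta}\,\partial_y\log f=\frac{y(x_1-\theta x_2)}{2\theta}$$
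shows that $\chi_0$ is a multiple of $(X_1-\theta_0X_2)E(Y|S)$. This function has mean zero under every $\mathbb P_{\theta_0,y}$. Thus C4 holds with $\chi=\chi_0$, and $\beta\equiv0$. Property (5) holds for every urn with $\alpha_i=O(1/i)$, in agreement with the Dirichlet process result of Franssen, Nguyen and van der Vaart (2024).

The uncensored Weibull example of Ishwaran (1998) violates the envelope condition in C1(iii) and is not covered.

## 5. Local geometry and tests

**Lemma 9.**

(i) *$\|\tilde g_y\|+|\beta(y)|\le Cd(y)^2$, and $\mathscr R=\{\tilde g_y/d(y)^2:d(y)>0\}$ is precompact.*

(ii) *$\|v(\theta,G)\|\asymp\Delta(\theta,G)$, and the ratios $v/\Delta$ lie in a compact set $\mathscr C$.*

(iii) *For $\theta\in U$, $|f_{\theta,G}/f_0-1-v|\le CM\Delta^{3/2}$.*

*Proof.* On $V_j$,
$$g_y=g_{y_{0,j}}+(y-y_{0,j})'\nabla g_{y_{0,j}}+O(Md(y)^2).$$
The first two terms are combinations of the scores for the weights and locations. These scores vanish under the projection defining $\tilde g_y$ and are orthogonal to $\chi_0$. This gives the bounds in (i). Precompactness follows from continuity of the second derivatives and dominated convergence.

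The same expansion gives $v=u'\ell+O(M\,G(d^2))$. We may take $w_*$ orthogonal to $\ell$. Then $G(d^2)\le\langle w_*,v\rangle\le C\|v\|$, and $|u|\le C\|v\|$ because $I$ is nonsingular. Also $v/\Delta$ is the sum of a bounded element of the span of $\ell$ and an element of the closed convex hull of $\mathscr R\cup\{0\}$, which is compact. This proves (ii).

For (iii), expand in $\theta$ and use $|\int\nabla_\theta\rho(\cdot|\theta_0,y)\,d(G-G_0)|\le CM\Delta^{1/2}$. □

Let $\mathscr K$ be the closed convex cone generated by the $\tilde g_y$. A finite combination $x=\sum c_l\tilde g_{y_l}$ with $c_l\ge0$ satisfies $\sum c_ld(y_l)^2\le\|w_*\|\|x\|$. Bounded subsets of $\mathscr K$ are therefore precompact.

**Lemma 10.** *In Case B, let $d\nu_n=\psi_n'(n\phi_n)\,dH$. Then*
$$w_n-\int\tilde g_y\,d\nu_n\in\mathscr K,\qquad\nu_n\phi_n=\|w_n\|^2,\qquad\nu_n(d^2)\le C\varepsilon,\qquad\|w_n\|\asymp\varepsilon,\qquad\phi_n\le C\varepsilon d^2.$$

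*Proof.* Differentiating (3) gives $\nu_n\phi_w\le\langle w_n,w\rangle$ whenever $\phi_w\ge0$, with equality at $w=w_n$. The first claim follows from the bipolar theorem, and the second is the equality. Taking $w=w_*$ gives $\nu_n(d^2)\le C\|w_n\|$.

By Lemma 9, $\phi_n\le C\|w_n\|d^2$. Lemma 2 then yields
$$n\|w_n\|^2=H[n\phi_n\psi_n'(n\phi_n)]\le C(a+n\varepsilon\|w_n\|),$$
so $\|w_n\|\le C\varepsilon$. Conversely, $\|w_n\|\ge c\nu_n(d^2)\ge c\psi_n'(Cn\|w_n\|)$. The last expression is at least $c\varepsilon$ if $C\|w_n\|\le\varepsilon$, so $\|w_n\|\ge c\varepsilon$ in any event. □

By Lemma 2 and a diagonal argument, there is a sequence $\kappa_n\to0$ such that $n_1=\lceil\kappa_nn\rceil$ satisfies
$$T_{n_1}/\varepsilon+(D_n+a+\log n)/m=o(\kappa_n^2).\tag{10}$$
In particular $m=o(n_1)$. This $n_1$ is fixed for the rest of the paper.

*Proof of Lemma 4.* Put $W=\sum_{n_1<j\le n}\xi_j(1+nL_j)$ and $\mathscr G_n=\{W\le\kappa_nm\}$. With $x=\kappa_n/4$ we have $\Pi e^{xW}\le\exp(CxnT_{n_1})$. Hence $\Pi(\mathscr G_n^c)\le\exp(-\kappa_n^2m/8)$ eventually, which is small enough by (10). On $\mathscr G_n$, (1) shows that for every bounded function $h$,
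$$\Big|\sum_{j>n_1}\mathbb P_\omega h(X_j)-(n-n_1)\int hf_{\theta,Q_n}\Big|\le2W\sup|h|=o(m).\tag{11}$$

(i) There are finitely many bounded functions $h_l$, with $\mathbb P_0h_l=0$, such that $\max_l\int h_lf_{\theta,G}\ge c\Delta(\theta,G)$ for all $(\theta,G)$. For small $\Delta$, take a fine net of $\mathscr C$ and use Lemma 9. For the remaining $(\theta,G)$, use weak compactness, C1(ii) and C3(i).

Let $A_n=\{\max_l\sum_{j>n_1}h_l(X_j)\le K_0m\}$. Chebyshev's inequality gives $\mathbb P_0^n(A_n^c)\le C/(K_0^2a)$. If $\Delta\ge K\varepsilon$, with $K$ large relative to $K_0$, then (11) and Hoeffding's inequality give the required bound.

(ii) Choose a finite $\zeta$-net of $\{\lambda x:0\le\lambda\le K,\ x\in\mathscr C\}$ consisting of bounded centered functions. Let $A_n'$ be the event that $|\sum_{j>n_1}h(X_j)|\le\zeta m$ for every $h$ in the net. Its probability tends to one because $a\to\infty$.

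Given $\omega$, choose $h$ with $\|\varepsilon h-v\|\le\zeta\varepsilon$. Apply (11) to $h$ and $h^2$ to obtain
$$\begin{aligned}\log\mathbb P_\omega(A_n')&\le\zeta a+\sum_{j>n_1}\log\mathbb P_\omega e^{-\varepsilon h(X_j)}\\&\le\zeta a-n\varepsilon\langle h,v\rangle+\tfrac a2\|h\|^2+o(a)\\&\le-\tfrac n2\|v\|^2+(\zeta+\zeta^2/2+o(1))a.\end{aligned}$$
Take $\zeta$ small. □

## 6. Prior mass near $\mathbb P_0$

The difficulty in Lemma 3 is that late births dilute earlier ones. We cut the process at the earliest time after which the total dilution is small.

*Proof of Lemma 3.* Let $\tau=\min\{t\ge t_0:R_t\le\eta\}$. On $\{\tau=t\}$, (1) gives
$$Q_n\phi\ge e^{-\eta}\sum_{j>t}\xi_jB_j\phi(Y_j^*).\tag{12}$$
Condition on the variables with index greater than $t$, and suppose that $R_t\le\eta$.

If $t=t_0$, then $Q_n$ equals $e^{-R_t}Q_t$ plus a known measure. If $t>t_0$, then $\tau=t$ exactly when $\xi_t=1$ and $L_t>\eta-R_t$. This event has conditional probability at most $e^{-(t-1)(\eta-R_t)/2}$. Given the event, lack of memory shows that
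$$Q_n=e^{-\eta}Q_t'+(e^{-R_t}-e^{-\eta})\delta_{Y_t^*}+\text{a known measure},$$
where $Q_t'$ is distributed as $Q_t$ given $\xi_t=1$. For $t=t_0$ put $Q_t'=Q_t$.

We claim that, in both situations, the conditional probability of $\{\Delta\le\delta\}$ is at most $Ct^C\delta^q$. For small $\delta_0$ and $\eta_0$, this event requires $Q_t'(V_j)\ge c$ for every $j$. Condition further on the partition of $Y^t$ into clusters and on the cell containing each cluster.

By Lemma 1, the cell masses of $Q_t'$ are Dirichlet with positive integer parameters adding to $t$. Their density is at most $t^{k-1}$, so the mass constraints have probability at most $C(t\delta)^{k-1}$. Given the weights, each cell contains a cluster of weight at least $c/t$, and the location of that cluster has a bounded density. The first-moment constraints thus contribute a factor $C(t\delta)^{kd_2}$. The prior on $\theta$ contributes $C\delta^{d_1}$. This proves the claim.

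It remains to integrate over the variables with index $j>t$. Let $\Gamma_j$ be an independent Gamma$(j)$ variable. Then $B_j\Gamma_j$ is standard exponential, and Jensen's inequality gives $Ee^{-uB_j}\le j/(j+u)$. Also $Ee^{(t-1)L_j/2}-1\le(t-1)/(j-1)$. Put $u=e^{-\eta}\phi$ and use $e^{x-y}\le e^{-y}+e^x-1$ for $x,y\ge0$. We obtain
$$E\exp\Big\{\xi_j\Big(\frac{t-1}2L_j-B_ju(Y_j^*)\Big)\Big\}\le\exp\Big\{-\alpha_jH\Big(\frac u{j+u}\Big)+\alpha_j\frac{t-1}{j-1}\Big\}.\tag{13}$$
Telescoping shows that $\sum_{t<j\le n}\alpha_ju/(j+u)\ge\psi_n(u)-D_t$. By (12) and (13), the contribution of $\{\tau=t\}$, for $t>t_0$, is at most
$$Ct^C\delta^q\exp\{-H\psi_n(u)+D_t-(t-1)(\eta/2-T_t)\}\le Ct^Ce^{-\eta t/4}\delta^qe^{-H\psi_n(u)}.\tag{14}$$
For $t=t_0$ the factor involving $L_j$ is absent, and the contribution is at most $Ct_0^C\delta^qe^{D_{t_0}-H\psi_n(u)}$. Sum over $t$. □

## 7. Locally matched marginal

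As in Ishwaran (1998), we bound $N_n$ below by letting the first $k$ draws approximate the true support. His bound also suppresses every later birth, which is too costly here. Instead we tilt the later births and allow them to depend on the data.

Fix $0<\kappa\le1$, $K$ and $t\ge k$, and put $s=\lceil\kappa m\rceil$. A *start* consists of:

- a value $\gamma$ with $|\gamma-\gamma_0|\le K\varepsilon$, which specifies $\theta$ and a $k$-point measure $Q_t$;
- a list of at most $K$ births in $(t,s]$, whose $L_j$ add to at most $K\varepsilon$.

Let $\phi=0$ in Case A and $\phi=\phi_n$ in Case B. For $j>s$, define the measure
$$\mu_j(dL,dy)=\alpha_j(j-1)e^{-(j-1+n\phi(y))L}\,dL\,H(dy).$$
Let $\bar\alpha_j\le\alpha_j$ be its mass, and put $\bar\rho_j(x)=1-\bar\alpha_j+\int\rho(x|\theta_0,y)\,d\mu_j$.

Define a law $\mathbb Q$ as follows. The $X_j$ are i.i.d. from $\mathbb P_0$. Given the data, and independently for $s<j\le n$, there is a birth at $j$ with $(L_j,Y_j^*)\in(dL,dy)$ with probability $\rho(X_j|\theta_0,y)\mu_j(dL,dy)/\bar\rho_j(X_j)$. Otherwise there is no birth.

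We have $\mathbb P_0\bar\rho_j=1$, $|\bar\rho_j-1|\le\alpha_jM$ and, for large $n$, $\bar\rho_j\ge1/2$. It follows that:

- the marginal birth measure at time $j$ is $(1+O(\alpha_j))\mu_j$;
- $\mathbb Q(\xi_j=1|X_j)\le2\alpha_jM(X_j)$;
- $R_s=O_{\mathbb Q}(\varepsilon)$ and $R_{n_1}=o_{\mathbb Q}(\varepsilon)$, by Lemma 2 and (10).

Put $r_j=f_{\theta,Q_{j-1}}/f_0-1$ and
$$Z=\prod_{t<j\le s,\ \xi_j=0}(1+r_j(X_j))\prod_{s<j\le n}\bar\rho_j(X_j)Z_j,$$
where
$$Z_j=\begin{cases}e^{n\phi(Y_j^*)L_j}\,\rho(X_j|\theta,Y_j^*)/\rho(X_j|\theta_0,Y_j^*),&\xi_j=1,\\(1+r_j(X_j))(1-\alpha_j)/(1-\bar\alpha_j),&\xi_j=0.\end{cases}$$
Given the start, $Z$ is the density with respect to $\mathbb Q$ of the Bayesian joint law of the later births and of the observations appearing in the products.

**Lemma 11.** *Let $\hat v=(\gamma-\gamma_0)'\ell+\sum_{t<j\le n_1}\xi_jL_jg_{Y_j^*}$ and $S=\sum_{j>n_1}\hat v(X_j)-n\|\hat v\|^2/2$. Uniformly over starts,*
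$$\log Z=-\sum_{j>s}(\alpha_j-\bar\alpha_j)+n\sum_{j>s}\xi_jL_j\phi(Y_j^*)+S+o_{\mathbb Q}(a).$$

*Proof.* Since $\sum_{j>s}\alpha_j^2=o(a)$ and $a\ge1$, we have $\sum\log\bar\rho_j(X_j)=o_{\mathbb Q}(a)$ and
$$\sum_{j>s}(1-\xi_j)\log\frac{1-\alpha_j}{1-\bar\alpha_j}=-\sum_{j>s}(\alpha_j-\bar\alpha_j)+o_{\mathbb Q}(a).$$

Stop the process when $\sum_{s<i<j}\xi_iL_i$ first exceeds a large multiple of $\varepsilon$. This changes an event of arbitrarily small probability. Before stopping, C1 gives $|r_j|\le C\varepsilon M$ and $1+r_j\ge f_\gamma/(2f_0)\ge e^{-CM}$. Consequently
$$|\log(1+r_j)|\le C\varepsilon M^2,\qquad|\log(1+r_j)-r_j+r_j^2/2|\le C\varepsilon^3M^4.$$

At each birth after $s$, replace the ratio of $\rho$'s by $1+r_j(X_j)$, and insert this factor at the births in $(t,s]$. The change in $\log Z$ is at most $C\varepsilon\sum_{j>t}\xi_jM(X_j)^2$. This bound has mean $O(\varepsilon D_n)=o(a)$.

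The function $r_j$ is determined by the past, $\mathbb P_0r_j=0$, and $X_j$ is independent of the past. Martingale variance bounds therefore give
$$\sum_j\log(1+r_j(X_j))=\sum_jr_j(X_j)-\frac12\sum_j\|r_j\|^2+O_{\mathbb Q}(n\varepsilon^3+\sqrt n\,\varepsilon^2).$$
The remainder is $o_{\mathbb Q}(a)$. So is the contribution of $j\le n_1$, because $n_1\varepsilon^2=o(a)$.

For $j>n_1$, (1) and a Taylor expansion give $|r_j-\hat v|\le CM(\varepsilon^2+R_{n_1})$. Thus $\sum_{j>n_1}\|r_j-\hat v\|^2=o_{\mathbb Q}(a)$, and $r_j$ may be replaced by $\hat v$ in both sums. □

*Proof of Lemma 5.* Take $t=k$. Let $F$ be a prior event on which $1,\dots,k$ are births and the variables up to time $s$ form a start. Draw the start from $\Pi(\cdot|F)$, independently of the data. Then
$$N_n(F)=\Pi(F)\,\mathbb Q(Z_0Z|X^n),\tag{15}$$
where $Z_0$ is the product of $\rho(X_j|\theta,Y_j^*)$ over the boundedly many births $j\le s$. By positivity and continuity of $\rho$, $\log Z_0=O_{\mathbb Q}(1)$. If $Z_0Z\ge x$ with $\mathbb Q$-probability at least $1-\eta$, then (15) gives $N_n\ge\Pi(F)x/2$ with $\mathbb P_0^n$-probability at least $1-2\eta$.

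*Case A.* Take $\kappa=1$. Let $F$ require $|\gamma-\gamma_0|\le\varepsilon$ and no births in $(k,s]$. Then $\Pi(F)\ge c\mathcal Z$, and $\log Z=O_{\mathbb Q}(1)$ by Lemma 11.

*Case B.* Put $\pi_j(y)=(j-1)/(j-1+n\phi_n(y))$, so that
$$\Psi=\sum_j\alpha_jH(1-\pi_j),\qquad d\nu_n=\sum_j\frac{\alpha_j\pi_j^2}{j-1}\,dH.$$
We first bound the extra cost $\Gamma=\sum_{2\le j\le s}\alpha_jH(\pi_j)$ of suppressing births before $s$. In the inequality $\nu_n(d^2)\le C\varepsilon$, retain the terms with index between $j/2+1$ and $j$. This gives $\alpha_jH(d^2\pi_j^2)\le C\varepsilon$. For every $r>0$ it follows that $H(\pi_j)\le Cr+Cr^{-1}(\varepsilon/\alpha_j)^{1/2}$. Optimizing in $r$ and using $\alpha_j\le Ca/j$, we find
$$\Gamma\le C\sum_{j\le s}\alpha_j^{3/4}\varepsilon^{1/4}\le C\kappa^{1/4}a.\tag{16}$$

Let $\nu_n'$ be the part of $\nu_n$ with $j>s$. Its mass is $O(\varepsilon)$. Since $n\phi_n\pi_j/(j-1)\le1$, Lemma 10 gives
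$$n\nu_n'\phi_n\ge n\|w_n\|^2-\Gamma.\tag{17}$$

The remainder $z_n=w_n-\int\tilde g_y\,d\nu_n'$ belongs to $\mathscr K$ and has norm $O(\varepsilon)$. We supply it by a few extra births. Arguing along subsequences, we may assume that $z_n/\varepsilon$ converges. Given $\zeta\in(0,1)$, choose fixed $c_1,\dots,c_N>0$ and $y_1,\dots,y_N$ such that eventually $\|z_n-\varepsilon\sum_lc_l\tilde g_{y_l}\|\le\zeta\varepsilon$. Put
$$\bar g=\int g_y\,d\nu_n'+\varepsilon\sum_lc_lg_{y_l}.$$

Besides the births at $1,\dots,k$, let $F$ require the following.

- The value $\gamma$ is within $\zeta\varepsilon$ of $\gamma_0-I^{-1}\mathbb P_0(\ell\bar g)$.
- For each $l\le N$ there is exactly one birth in $(l/\varepsilon,(l+1)/\varepsilon]$, and its $(L_j/\varepsilon,Y_j^*)$ lies in a small fixed neighborhood of $(c_l,y_l)$.
- There are no other births in $(k,s]$.

The $N$ intervals lie in $(k,s]$ eventually, because $\varepsilon\to0$ and $m\varepsilon\to\infty$. Relative to having no birth in its interval, each extra birth costs a factor of at least $c\alpha_m/\varepsilon\ge c/a$. Therefore
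$$\log\Pi(F)\ge q\log\varepsilon-D_s-o(a).\tag{18}$$

Under $\mathbb Q$, the random measure $\sum_{j>s}\xi_jL_j\delta_{Y_j^*}$ has mean $(1+o(1))\nu_n'$. Its summands are independent, and
$$\sum_{j>s}\mathbb Q(\xi_jL_j^2)\le CT_s/s=O(\varepsilon^2/a)=o(\varepsilon^2).$$
Hence $n\sum_{j>s}\xi_jL_j\phi_n(Y_j^*)=n\nu_n'\phi_n+o_{\mathbb Q}(a)$. Also, if the neighborhoods are small enough, $\|\hat v-w_n\|\le C\zeta\varepsilon$ with probability tending to one. Here $C$ does not depend on $\kappa$ or $\zeta$. Finally, $\sum_{j>n_1}\hat v(X_j)=O_{\mathbb Q}(\sqrt a)$ and
$$D_s+\sum_{j>s}(\alpha_j-\bar\alpha_j)=1+\Psi+\Gamma.$$
Combining (15), (17), (18) and Lemma 11 gives
$$\log N_n\ge q\log\varepsilon-\Psi+\frac n2\|w_n\|^2-2\Gamma-C\zeta a-o_P(a).$$
The first three terms equal $\log\mathcal Z$. By (16), it remains only to let $\kappa$ and $\zeta$ tend to zero. □

## 8. Normal approximation

*Proof of Theorem 7(ii) and (iii).* We are in Case A. By (8), (9) and Lemma 5, both $N_n/\mathcal Z$ and $\mathcal Z/N_n$ are $O_P(1)$. By (4), a set whose prior mass is a small multiple of $\mathcal Z$ therefore has small posterior mass with high probability. Fix $K$ so large that $\{\Delta>K\varepsilon\}$ has small posterior mass with high probability.

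*Step 1: there are only $k$ early clusters.* Fix $t\ge\max(t_0,k)$ and $s=\lceil\kappa m\rceil$. Repeat the proof of (8) with the added requirement of a birth in $(t,s]$, and consider the term $\{\tau=t'\}$.

If $t'\le t$, requiring a birth at $j$ replaces the bound (13), which is at least $e^{-1}$, by at most $C\alpha_j\{(j/m)^{1/3}+t'/j\}$; here we use (6). The sum over $t<j\le s$ is at most $C(\kappa^{1/3}+t'/t)$. If $t'>t$, use $1\le t'/t$. Summing over $t'$ with (14) gives
$$\Pi(\Delta\le K\varepsilon,\text{ a birth in }(t,s])\le C_K(\kappa^{1/3}+1/t)\mathcal Z.$$
Fix $t$ large and $\kappa$ small.

The probability of no birth in $(t,s]$ is $O(e^{-D_m})$. On that event $\Delta(\theta,Q_t)\le\Delta+CR_s$, and $R_s$ is independent of $(\theta,Q_t)$. All moments of $R_s/\varepsilon$ are bounded, since $\Pi e^{sR_s/2}\le e^{sT_s}=O(1)$. The claim in Section 6 gives $\Pi(\Delta(\theta,Q_t)\le\delta)\le C_t\delta^q$. Hence
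$$\Pi(\Delta\le K\varepsilon,\text{ no birth in }(t,s],\ R_s>K'\varepsilon)\le C\mathcal Z\,\Pi\big[(K+R_s/\varepsilon)^q\{R_s>K'\varepsilon\}\big].\tag{19}$$
This is a small multiple of $\mathcal Z$ when $K'$ is large.

If $Q_t$ has fewer than $k$ atoms, $\Delta(\theta,Q_t)$ is bounded away from zero. The event that it has more than $k$ atoms and $\Delta(\theta,Q_t)\le\delta$ has probability $o(\delta^q)$. Indeed, given the partition, the weights and locations have a bounded joint density. Select an atom of weight at least $c/t$ in each cell. Every other atom, with weight $p$ and location $y$, satisfies $p\,d(y)^2\le\delta$, which defines a set of vanishing volume. Given those other atoms, the selected atoms and $\theta$ are confined to a set of volume $O(\delta^q)$.

With high probability, therefore, the posterior puts almost all its mass on
$$E=\{Q_t\text{ has }k\text{ atoms, no birth in }(t,s],\ R_s\le K'\varepsilon,\ |\gamma-\gamma_0|\le K''\varepsilon\}.$$
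Here $\gamma$ describes $(\theta,Q_t)$, with atoms labeled by their cells, and $K''$ is any sufficiently large constant.

*Step 2: the posterior on $E$.* On $E$, the measure $N_n$ equals
$$\prod_{t<j\le s}(1-\alpha_j)\cdot\Lambda_t(\gamma)\,Z\,d\gamma\,d\mathbb Q(\cdot|X^n).$$
The function $\Lambda_t$ is the prior subdensity of $\gamma$ multiplied by the conditional likelihood ratio of $X^t$. It is a finite sum over partitions and labelings, does not depend on $n$, and is continuous and positive at $\gamma_0$. The law $\mathbb Q(\cdot|X^n)$ of the later births does not depend on $\gamma$.

By Lemma 11, $\log Z=S+o_{\mathbb Q}(1)$ uniformly in $\gamma$. Given the births up to $n_1$, $S$ is asymptotically $N(-V/2,V)$, where $V=n\|\hat v\|^2=O_{\mathbb Q}(1)$. Every weak limit of $Z$ thus has mean one. Since $\mathbb QZ=1$, $Z$ is uniformly integrable, and so $\mathbb Q(Z-e^S)^+\to0$ uniformly in $\gamma$.

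The class $\{g_y\}$ is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant. It is therefore Donsker [van der Vaart (1998), Example 19.7], and $\sup_E|S|=O_P(1)$. Together with $\mathbb Q(1-Ze^{-S})^+\to0$, this controls $(e^S-Z)^+$ on $E$. We may therefore replace $\Lambda_t(\gamma)Z$ by $\Lambda_t(\gamma_0)e^S$, at a cost of $o_P(\mathcal Z)$ in total variation.

Given the births, $e^S$ is proportional to a normal density in $\gamma$. Under that density $\sqrt n(\theta-\hat\theta_n)$ has variance $\Sigma$ and mean
$$-\sqrt n\sum_{s<j\le n_1}\xi_jL_j\beta(Y_j^*)+o_P(1).\tag{20}$$
The mean of $\sqrt n(\gamma-\gamma_0)$ is bounded by $CK'+O_P(1)$, so the truncation to the ball has arbitrarily small effect for large $K''$.

By (1) and $|\beta|\le Cd^2$, the leading term of (20) differs from $-\sqrt n\,Q_n\beta$ by $O(\sqrt n(\varepsilon^2+R_{n_1}))$ on $E$. This tends to zero under the approximating measure, because $R_{n_1}=o_{\mathbb Q}(\varepsilon)$ and $\sup_E|S|=O_P(1)$. Translation of a normal law is uniformly continuous in total variation, and (ii) follows.

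*Step 3: the shift.* If $\beta\equiv0$, (ii) gives (5). If $i\alpha_i\to0$, then $\Pi R_s=o(\varepsilon)$, so (19) is $o(\mathcal Z)$ for every $K'>0$. On $E$ we have $|Q_n\beta|\le C(|\gamma-\gamma_0|^2+R_s)$. Thus $Q_n\beta=o(n^{-1/2})$ a posteriori, and (5) again follows.

Finally, suppose that $\beta\not\equiv0$ and $\limsup i\alpha_i>0$. Let $s=\lceil m\rceil$. By monotonicity there is a subsequence of $n$ along which $\alpha_j\ge c/m$ for $s<j\le2s$. Use the event $F$ from Case A of Section 7. Let $B$ be the event that:

- there is exactly one birth in $(s,K_1s]$;
- this birth occurs by time $2s$, has $1\le L_j/\varepsilon\le2$, and lies in a fixed open set on which $|\beta|\ge c_1>0$;
- $R_{K_1s}\le c_2\varepsilon$.

For small $c_2$ and then large $K_1$, $\mathbb Q(B)$ is bounded away from zero, and $\sqrt n|Q_n\beta|\ge c_1/2$ on $F\cap B$. Since $\log(Z_0Z)=O_{\mathbb Q}(1)$, the identity (15) restricted to $B$ shows that $N_n(F\cap B)\ge c\mathcal Z$ with probability bounded away from zero. As $N_n=O_P(\mathcal Z)$, $\sqrt n\,Q_n\beta$ does not tend to zero a posteriori.

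If (5) held, then (ii) would force the posterior characteristic function of $\sqrt n\,Q_n\beta$ to tend to one locally uniformly, because the normal characteristic function has no zeros. This is a contradiction. □
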